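# A Distribution-Free Universal Threshold for Multitaper Whittle Estimation with a Wavelet Lasso Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The lasso-penalized multitaper Whittle estimator of a log spectrum can be tuned without looking at the data, and it has been reported to tolerate non-Gaussian noise. We ask whether one tuning parameter can serve for every innovation distribution. We use $N$ observations and $K$ sine tapers, with $(\log N)^{15}\le K=N^{o(1)}$. For compactly supported wavelets of bounded variation the answer is yes. Uniformly over all i.i.d. series, with no moment, symmetry or tail assumption, the largest Whittle score is at most $(1+o_P(1))\sqrt{2\log N}$, and Gaussian noise attains this bound. For a linear process with a nonvanishing transfer function, under summability conditions, the squared error of the estimated spectral shape is asymptotic to a deterministic quantity that does not depend on the innovation law. For the Fourier basis the answer is no: with symmetric Pareto innovations of index below four, every tuning parameter misses the parametric rate by a power of $N$, even when the log spectrum is a single cosine.**

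***Index Terms*—Heavy tails; lasso; multitaper spectral estimates; self-normalization; universal threshold; wavelets.**

## I. Introduction

A nonlinear spectral estimator must decide which features of a noisy spectrum are real. Tang, Craigmile and Zhu [1] make this decision by expanding the log spectrum in a basis and adding a lasso penalty to a Whittle likelihood built from multitaper (MT) estimates [2], [3]. They propose a version of the universal threshold of [4] that does not depend on the data, and they find in a simulation that the method copes well with exponential innovations.

This raises a question: over which innovation laws is such a threshold universal, and does the answer depend on the basis? One might expect to need light tails, since heavy-tailed noise forces much larger thresholds in wavelet regression [5].

Existing theory points the same way. The spectral thresholds of Moulin [6], Gao [7] and Walden *et al.* [8] rest on Gaussian or chi-squared approximations. Neumann [9] treats non-Gaussian series under bounds on cumulants of all orders, and Fryzlewicz *et al.* [10] construct asymptotically noise-free thresholds in a similar setting. The maximum deviation results of Liu and Wu [11] for linear smoothers need at least four moments. Under stable-type tails there are consistency results for the smoothed self-normalized periodogram [12], limit laws for parametric Whittle estimates [13], and limit laws for the periodogram integrated against a fixed class of functions [14]. We know of no threshold or adaptive risk formula for this problem that is free of tail assumptions.

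We show that, for wavelets and a suitably growing number of tapers, the Gaussian threshold $\sqrt{2\log N}$ is asymptotically valid for *all* i.i.d. series at once (Theorem 1). For linear processes this gives an exact first-order error formula that does not involve the innovation law (Theorem 2). The Fourier basis has no such property (Theorem 3).

The proof uses an exponential supermartingale in the tradition of self-normalized processes [15]. Moment-free inequalities of that kind usually rely on symmetry of the summands. Here the rotating phase of a translated wavelet takes the place of symmetry.

Sections II and III define the model and the estimator. Section IV states the results and Section V discusses their scope. Proofs are in the Appendices.

## II. Basis Models for Spectra

Let
$$X_t=\sum_{r\in\mathbb Z}\xi_rZ_{t-r},\qquad \Xi(f)=\sum_r\xi_re(-fr),\qquad S(f)=|\Xi(f)|^2,\tag{1}$$
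where $e(x)=\exp(i2\pi x)$ and the real innovations $Z_t$ are i.i.d. with law $\nu$. If $\nu$ has finite variance, $S$ is proportional to the spectral density. In every case $S$ describes the spectral shape, which is our target.

Let $N=2^J$ and $f_j=j/N$ for $0\le j<N$. We use the whole frequency circle, as in the simulations of [1]. Basis functions are real and orthonormal in $\mathbb R^N$, form the columns of a matrix $\Phi$, and include the intercept $\phi_0=N^{-1/2}$. A *wavelet basis* consists of $\phi_0$ and the periodic translates
$$\phi_l(f)=\psi_m(f-\omega_l),\qquad l=(m,k),\quad \omega_l=k2^{-m},$$
for $0\le m<J$ and $0\le k<2^m$. We call $m$ the level of $l$. The *Fourier basis* consists of $\phi_0$ and $\phi_\tau(f)=(2/N)^{1/2}\cos(2\pi\tau f)$, $1\le\tau<N/2$. In either case put
$$\beta^0_l=\sum_j\phi_l(f_j)\log S(f_j),\qquad l\ne0.$$

## III. Penalized Whittle Multitaper Estimation

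With sine tapers $h_{k,t}=\{2/(N+1)\}^{1/2}\sin\{k\pi t/(N+1)\}$, the mean-corrected MT estimate is
$$\widehat S^{(\rm mt)}(f)=\frac1K\sum_{k=1}^K\Big|\sum_{t=1}^Nh_{k,t}(X_t-\bar X)e(-ft)\Big|^2 .$$
The estimator $\widehat\beta$ of [1] minimizes
$$\sum_j\Big\{(\Phi\beta)_j+\widehat S^{(\rm mt)}(f_j)e^{-(\Phi\beta)_j}\Big\}+\lambda\sum_{l\ne0}|\beta_l|.\tag{2}$$
We measure its error by
$$\mathcal E(\lambda)=\frac1N\sum_{l\ne0}(\widehat\beta_l-\beta^0_l)^2 .$$
This is the mean squared error of the log spectrum after its overall level is removed. The level has no population value when the variance is infinite.

Define the residuals and the *scores* by
$$R_j=\frac{\widehat S^{(\rm mt)}(f_j)}{\widehat c\,S(f_j)},\qquad W_l=\sum_j\phi_l(f_j)(R_j-1),\tag{3}$$
where $\widehat c$ makes the $R_j$ average to one. If the MT estimate vanishes at every $f_j$, set $R_j=1$. The scores determine the threshold: when $S\equiv1$, a flat spectrum minimizes (2) exactly when $\lambda\ge\max_l|W_l|$.

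## IV. Theory

**Assumption (A1)** The number of tapers satisfies $(\log N)^{15}\le K=N^{o(1)}$.

**Assumption (A2)** The basis is a wavelet basis. For a constant $C_0$, each $\psi_m$ vanishes at circular distance more than $C_02^{-m}$ from zero, and
$$\sum_j|\psi_m(f_{j+1})-\psi_m(f_j)|\le C_0(2^m/N)^{1/2}.$$

This is the discrete form of compact support and bounded variation. It holds for the Haar basis and, by standard regularity estimates [16, ch. 7], for the periodized LA(8) basis used in [1].

**Theorem 1.** *Assume (A1) and (A2), and let $X_t=Z_t$. For every $\epsilon>0$,*
$$\sup_\nu\ \mathbb P_\nu\Big(\max_l|W_l|>(1+\epsilon)\sqrt{2\log N}\Big)\longrightarrow0,\tag{4}$$
*where the supremum is over all probability laws on $\mathbb R$. If $\nu$ is a nondegenerate Gaussian law, then $\max_l|W_l|/\sqrt{2\log N}\to1$ in probability.*

**Assumption (A3)** The filter and the nondegenerate law $\nu$ in (1) are fixed, $\Xi$ has no zeros, $\sum_r|r|^\eta|\xi_r|<\infty$ for some $\eta\in(1/2,1]$, and
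$$\sum_r|\xi_r|\,(Z_1^2+\dots+Z_{|r|}^2)^{1/2}<\infty\quad\text{almost surely.}\tag{5}$$

Condition (5) follows from the preceding condition when the variance is finite. It holds for every law when the filter is finite. For an ARMA filter it holds as soon as $E\log(1+|Z_1|)<\infty$.

**Theorem 2.** *Assume (A1)–(A3), fix $\epsilon>0$, and let $\lambda=(1+\epsilon)\sqrt{2\log N}$. Then $\max_l|W_l|\le\lambda$ with probability tending to one, and*
$$\mathcal E(\lambda)=\frac{1+o_P(1)}N\sum_{l\ne0}\min\{(\beta_l^0)^2,\lambda^2\}.\tag{6}$$
*Moreover, $\max_j|(\Phi\widehat\beta)_j-\log\{\widehat c\,S(f_j)\}|\to0$ in probability.*

**Theorem 3.** *Assume (A1) and use the Fourier basis. Let $\Xi(f)=\exp\{e(-f)/2\}$, so that $\log S(f)=\cos2\pi f$. Let $Z_1$ be symmetric with $\mathbb P(|Z_1|>x)=x^{-\alpha}$ for $x\ge1$, where $0<\alpha<4$. For every $\epsilon>0$, with probability tending to one,*
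$$\inf_{\lambda\ge0}\mathcal E(\lambda)\ge N^{-2+4/\max(\alpha,2)-\epsilon}.\tag{7}$$

*Rates.* Suppose that $\log S$ has $\gamma$ bounded derivatives and the wavelet filter has $\gamma$ vanishing moments. Then $|\beta_l^0|\le CN^{1/2}2^{-m(\gamma+1/2)}$, so (6) gives
$$\mathcal E(\lambda)=O_P\{(\log N/N)^{2\gamma/(2\gamma+1)}\}.$$
Gaussian and Cauchy innovations produce the same error, including the leading constant. For the process of Theorem 3, LA(8) wavelets attain $(\log N/N)^{8/9}$. When $\alpha<18/5$ they therefore beat the Fourier basis at every tuning parameter, although the true model has only one Fourier term.

*Relation to [1].* In our normalization, [1] conjectures that $\max_l|W_l|=O_P(\log N)$ and assumes a random compatibility condition. Under (A1)–(A3), Theorem 2 proves a sharper bound and needs no such condition. The threshold proposed in [1] contains an extra factor $K^{-1/2}$, which comes from treating frequencies as independent. Theorem 1 shows that under (A1) this factor must be dropped if the threshold is to remove the noise. This agrees with the level-dependent variances found in [8].

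*Why the basis matters.* Two large innovations at lag $\tau$ put a ripple of period $1/\tau$ across the whole spectrum. One cosine collects all of this ripple, which is the familiar reason for fourth-moment conditions on maxima of sample autocovariances (compare [17]). A wavelet basis divides the ripple among about $\tau$ or more coefficients, and large innovations are unlikely to occur close together.

## V. Discussion

The robustness observed in [1] extends to innovations with no moments, provided that a wavelet basis is used. In first order, Gaussian noise is a least favorable case for the threshold.

The results are asymptotic. The exponent 15 in (A1) has not been optimized, and the theorems do not cover a fixed choice such as $K=10$. Theorem 1 is uniform in the law, whereas Theorem 2 holds for each fixed process. We do not claim that (6) is optimal for every law, since heavy tails can make estimation easier [13]. Independence of the innovations keeps their extremes apart, so models with volatility clustering would need a different analysis.

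## Appendix A. Preliminary Bounds

Write $u=\log N$, let $\|\cdot\|$ be the Euclidean norm, and let $|\tau|_N$ be the distance from $\tau$ to $N\mathbb Z$. "With high probability" means with probability tending to one. In Appendices A and B, constants and stochastic orders are uniform in $\nu$, and $l\neq0$.

### A. Kernels

Set $h_{k,t}=0$ outside $1\le t\le N$. Let $P(s,t)=(N/K)\sum_kh_{k,s}h_{k,t}$ and $P_t=P(t,t)$. Orthonormality, the formula for the tapers, and the identity
$$P_t=\frac N{N+1}\Big\{1-\frac1K\sum_k\cos\frac{2\pi kt}{N+1}\Big\},\qquad 1\le t\le N,$$
give $\sum_tP_t=N$ and
$$\begin{gathered}|P(s,t)|\le(P_sP_t)^{1/2}\le2,\qquad |P(s,t+1)-P(s,t)|\le CK/N,\\ \frac1N\sum_tP(s,t)^2\le\frac2K,\qquad\frac1N\sum_{t=1}^N(P_t-1)^2\le\frac CK.\end{gathered}\tag{8}$$
For $y\in\mathbb R^N$ define
$$\mathbf J_y(f)=\Big(\frac NK\Big)^{1/2}\Big(\sum_th_{k,t}y_te(-ft)\Big)_{k\le K},$$
$$I_y(f)=\|\mathbf J_y(f)\|^2=\sum_{s,t}P(s,t)y_sy_te(f(t-s)).$$
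The inequalities of Bessel and Parseval give
$$I_y(f)\le N\|y\|^2/K,\qquad\sum_jI_y(f_j)\le2N\|y\|^2.\tag{9}$$

Let $\widehat\phi(\tau)=\sum_j\phi(f_j)e(f_j\tau)$ and $A_l(s,t)=P(s,t)\widehat\phi_l(t-s)$. Then
$$\sum_j\phi_l(f_j)I_y(f_j)=\sum_{s,t}y_sy_tA_l(s,t).$$
Since $|\widehat\phi_l|^2$ sums to $N$ over a period, (8) and Cauchy–Schwarz give, for either basis,
$$\frac1N\sum_t|A_l(s,t)|^2\le4,\qquad\frac1N\sum_t|A_l(s,t)|\le(2/K)^{1/2}.\tag{10}$$

Under (A2), $\|\psi_m\|_\infty\le C(2^m/N)^{1/2}$ and $\|\psi_m\|_1\le C(N/2^m)^{1/2}$. Summation by parts and Parseval's identity then yield
$$|\widehat\psi_m(\tau)|^2\le C\min\{N2^{-m},\,N2^m|\tau|_N^{-2}\}\le CN/|\tau|_N,\tag{11}$$
$$\sum_{\tau\bmod N}|\widehat\psi_m(\tau+1)-\widehat\psi_m(\tau)|^2\le CN4^{-m}.\tag{12}$$
Also $\widehat\psi_m(0)=0$ and $\widehat\phi_l(\tau)=e(\omega_l\tau)\widehat\psi_m(\tau)$. Thus $a_m(s,t)=|A_l(s,t)|$ depends only on the level, is symmetric, and vanishes on the diagonal.

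Put $v_m(s)=N^{-1}\sum_ta_m(s,t)^2$. From $P(s,t)^2\le1+2|P_s-1|+|P_t-1|$ and (8),
$$\frac1N\sum_s\{v_m(s)-1\}_+\le CK^{-1/2}.\tag{13}$$

### B. Splitting an arbitrary law

The statistics are shift invariant, so assume that zero is a median of $\nu$. Let $n=u^5$. Splitting at a quantile $T$ of $|Z_1|$, and dividing atoms if necessary, write
$$\nu=(1-n/N)\nu_0+(n/N)\nu_1,$$
with $\nu_0$ supported on $[-T,T]$ and $\nu_1$ on $\{|x|\ge T\}$. Generate the sample from this mixture, and let $\mathcal L$ be the set of times drawn from $\nu_1$. With high probability $n/2\le|\mathcal L|\le2n$. We condition on such a value of $|\mathcal L|$ and on the unordered values drawn from $\nu_1$. Their positions remain uniformly random.

Let $\mu$ and $v$ be the mean and variance of $\nu_0$, and put
$$D^2=Nv+\sum_{t\in\mathcal L}(Z_t-\mu)^2.$$
If $D=0$, the sample is constant and there is nothing to prove. Otherwise set
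$$y_t=\frac{Z_t-\mu}D,\quad\zeta_t=y_t1_{\{t\in\mathcal L\}},\quad Y_t=y_t-\zeta_t,\quad\sigma^2=\frac{Nv}{D^2}=1-\|\zeta\|^2.$$

For large $N$, $\nu_0$ gives mass at least $1/3$ to each of $(-\infty,0]$ and $[0,\infty)$, so $v\ge\mu^2/3$. If $|\mu|\ge T/2$, then $D^2\ge NT^2/12$. If not, then $D^2\ge nT^2/8$. In both cases $Y_t^2\le C/n$.

Given $(\mathcal L,\zeta)$, the $Y_t$ with $t\notin\mathcal L$ are therefore independent copies of a variable $Y$ with
$$EY=0,\qquad EY^2=\sigma^2/N,\qquad EY^4\le C/(nN).\tag{14}$$
The vector $y$ is exchangeable and $\|\zeta\|_1^2\le2n$. Hence, for $s\ne t$,
$$E\zeta_s^2\le1/N,\qquad E|\zeta_s\zeta_t|\le Cn/N^2,\qquad Ey_s^2y_t^2\le C/N^2.\tag{15}$$
Martingales below refer to the filtration $\mathcal F_t$ generated by $\mathcal L,\zeta,Y_1,\dots,Y_t$.

### C. Reduction to a martingale

We use the martingale form of Nemirovski's inequality: martingale differences $d_t\in\mathbb C^p$, $p\le N$, satisfy
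$$E\Big\|\sum_td_t\Big\|_\infty^2\le Cu\sum_tE\|d_t\|_\infty^2.\tag{16}$$
It follows by taking $q=u$ in the corresponding inequality for the 2-smooth space $\ell_q$, whose constant is $q-1$ [18].

**Lemma 1.** *For a deterministic symmetric array $b\ge0$, put*
$$B_1^2=\frac1N\sum_t\Big\{\frac1N\sum_sb(s,t)\Big\}^2,\qquad B_2^2=\frac1{N^2}\sum_{s,t}b(s,t)^2.$$
*Then $E\sum_{s\ne t}b(s,t)|\zeta_s\zeta_t|\le CnB_1$. For at most $N$ pairs of deterministic arrays $b_l,b_l'$ bounded in modulus by $b$,*
$$E\max_l\Big|\sum_{s,t}b_l(s,t)\zeta_sY_t+\sum_{s<t}b'_l(s,t)Y_sY_t\Big|^2\le C(u^2B_2^2+unB_1^2).$$

*Proof.* The first claim follows from (15). By (16) and (15), the first sum in the second claim contributes at most
$$\frac{Cu}N\sum_tE\Big(\sum_sb(s,t)|\zeta_s|\Big)^2\le Cu(B_2^2+nB_1^2).$$
Applying (16) in $t$ and then in $s$ bounds the contribution of the second sum by $Cu^2B_2^2$. ∎

Let $z=y-\bar y\mathbf 1$ and $Q_l=\sum_{s,t}y_sy_tA_l(s,t)$. Define
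$$F_{l,t}=\sum_s\zeta_sA_l(s,t)+\sum_{s<t}Y_sA_l(s,t),\qquad M_l=2\sum_tY_t\operatorname{Re}F_{l,t}.$$

**Lemma 2.** *Under (A1), $\|y\|$ and $\|z\|$ are $1+o_P(1)$, and for either basis*
$$\max_j|I_z(f_j)-1|=O_P(u^{-5/2}),\qquad\max_l\Big|\sum_j\phi_l(f_j)I_z(f_j)-Q_l\Big|=o_P(1).$$
*Under (A2) also, $\max_l|Q_l-M_l|=o_P(1)$ and $EM_l^2\le C$.*

*Proof.* By (8), (14) and (15), both $\|y\|^2$ and $\sum_tP_ty_t^2$ equal $1+O_P(n^{-1/2})$. Lemma 1 with $b=2|P|$ bounds the off-diagonal part of $I_y(f_j)$ by $O_P(nK^{-1/2})=O_P(u^{-5/2})$, uniformly in $j$.

Next, $N\bar y=O_P(n^{1/2})$. By (9), mean correction changes $I_y^{1/2}$ by $O_P\{(n/K)^{1/2}\}$. Put $b_l(s)=N^{-1}\sum_tA_l(s,t)$. Mean correction changes $Q_l$ by
$$-2N\bar y\operatorname{Re}\sum_sy_sb_l(s)+N\bar y^2\sum_sb_l(s).$$
This is $O_P(nK^{-1/2})$ uniformly in $l$, by (10), (16) and $\|\zeta\|_1^2\le2n$.

Finally, $|Q_l-M_l|\le\sum_m\sum_{s,t}a_m(s,t)|\zeta_s\zeta_t|$, which has mean $O(unK^{-1/2})=o(1)$. By (10) and (15), $E|F_{l,t}|^2\le C$, and so $EM_l^2\le C$. ∎

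## Appendix B. Proof of Theorem 1

By Lemma 2, it suffices for (4) to bound $\max_l|M_l|$.

### A. The energy of $F$

Let $V_l=N^{-1}\sum_t|F_{l,t}|^2$. We show that
$$\max_lV_l\le1-\sigma^2/2+o_P(1),\quad\text{and hence}\quad\sigma^2\max_lV_l\le\tfrac12+o_P(1).\tag{17}$$
Expand $|F_{l,t}|^2=G_{m,t}+U_{l,t}+O_{l,t}$. Here
$$G_{m,t}=\sum_s(\zeta_s^2+Y_s^21_{\{s<t\}})a_m(s,t)^2$$
is the diagonal part, $U_{l,t}$ contains the cross products of two entries of $\zeta$, and $O_{l,t}$ contains the other cross products.

Apply Lemma 1 at each level to $b(s,s')=2a_m(s,t)a_m(s',t)$. By (10), $B_1\le CK^{-1/2}$ and $B_2\le C$. Summing over levels gives
$$E\max_l|U_{l,t}|\le CunK^{-1/2}=o(1),\qquad E\max_lO_{l,t}^2\le Cu^3.\tag{18}$$
The average of this array over $t$ has bounded entries and row averages $O(1/K)$, so its $B_1$ and $B_2$ are $O(K^{-1/2})$. Lemma 1 therefore also gives $\max_l|N^{-1}\sum_tO_{l,t}|=o_P(1)$.

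It remains to bound
$$\frac1N\sum_tG_{m,t}=\sum_s\zeta_s^2v_m(s)+\sum_sY_s^2\,\frac1N\sum_{t>s}a_m(s,t)^2.$$
By (13) and (15), the first sum is at most $\|\zeta\|^2+O_P(uK^{-1/2})$ for all $m$. Given $\mathcal F_0$, the second has mean at most $\sigma^2/2+CK^{-1/2}$, by symmetry of $a_m$ and (13). Its conditional variance is at most $C/n$. Since $u/n\to0$,
$$\max_m\frac1N\sum_tG_{m,t}\le1-\sigma^2/2+o_P(1),\tag{19}$$
and (17) follows.

### B. A self-normalizer

Let $g(r)=\log\int_0^1\exp(r\cos2\pi x)\,dx$ for $r\ge0$. The power series of the integral gives $0\le g'(r)\le r/2$, and clearly $g'\le1$. Restricting the integral to a neighborhood of zero gives $e^{r-g(r)}\le C(1+r)^{1/2}$. In particular,
$$g(r)\le\min(r,r^2/4),\qquad|g(r)-g(r')|\le|r^2-r'^2|/4.\tag{20}$$
Fix $\kappa>0$, and put $\theta=\kappa\sqrt u$ and $\Gamma_l=\sum_tg(2\theta|Y_tF_{l,t}|)$. We claim that
$$\max_l\Gamma_l\le\theta^2/2+o_P(u).\tag{21}$$
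The sum of the conditional means of the terms of $\Gamma_l$ is at most $\theta^2\sigma^2V_l$. By (17), we need only bound the centered sum from above.

By (20), the $t$th term can be written as $\gamma_{m,t}+d'_{l,t}+d''_{l,t}$, with adapted summands satisfying
$$\gamma_{m,t}=g(2\theta|Y_t|G_{m,t}^{1/2}),\quad|d'_{l,t}|\le\theta^2Y_t^2|U_{l,t}|,\quad|d''_{l,t}|\le\theta^2Y_t^2|O_{l,t}|.$$
By (18), the centered sums of $d'$ are uniformly $o_P(u)$. By (14), (16) and (18), the largest absolute centered sum of $d''$ has second moment at most $Cu\theta^4u^3/n=O(u)$.

For $\gamma_{m,t}$ we first prove
$$\max_{m,t}Y_t^2G_{m,t}=O_P(1).\tag{22}$$
Write $G_{m,t}=\sum_sw_s$ as in its definition. Nonnegative numbers satisfy
$$\sum_sw_s\le\max_sw_s+\Big(\sum_{s\ne s'}w_sw_{s'}\Big)^{1/2}.$$
By (10), (14) and (15), $\sum_{m,t}EY_t^4\sum_{s\ne s'}w_sw_{s'}\le Cu/n\to0$. By (11), $Y_t^2w_s\le CNy_s^2y_t^2/|s-t|_N$ at every level. Exchangeability and (15) give
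$$\sum_{s\ne t}\mathbb P\big(|s-t|_N\le Ny_s^2y_t^2/x\big)\le\frac{2N^2Ey_1^2y_2^2}x\le\frac Cx.$$
This proves (22).

Thus all $\gamma_{m,t}\le u^{3/4}$ with high probability. On that event, capping $\gamma_{m,t}$ at $u^{3/4}$ can only increase its centered sum. By (19) and (20), the predictable variances of the capped sums are all at most $Cu$ with high probability.

Freedman's inequality [19] states that a martingale with increments at most $b$ exceeds $x$, while having predictable variance at most $V$, with probability at most $\exp\{-x^2/(2V+2bx)\}$. With $x=\epsilon u$ this is at most $\exp(-cu^{1/4})$. A union bound over the $O(u)$ levels proves (21).

### C. Averaging over the phase

For $w\in\mathbb C$ let
$$\Psi_0(w)=e^{\operatorname{Re}w-g(|w|)}-1-\operatorname{Re}w,\qquad\Psi(w)=E\Psi_0(2\theta Yw).$$
By the choice of $g$, both functions have mean zero on every circle centered at the origin. The bounds on $g$ give $|\nabla\Psi_0(w)|\le C|w|$. Hence $\Psi(0)=0$ and
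$$|\Psi(w)-\Psi(w')|\le C_1\theta^2N^{-1}(|w|+|w'|)|w-w'|,\tag{23}$$
where $C_1$ is an absolute constant.

For $t\notin\mathcal L$, the conditional mean of $\exp\{\pm2\theta Y_t\operatorname{Re}F_{l,t}-g(2\theta|Y_tF_{l,t}|)\}$ is $1+\Psi(\pm F_{l,t})$. Since $1+x\le e^x$,
$$E\exp(\pm\theta M_l-\Gamma_l-\Lambda_l^\pm)\le1,\qquad\Lambda_l^\pm=\sum_{t\notin\mathcal L}\Psi(\pm F_{l,t}).\tag{24}$$
By (23), $|\Lambda_l^\pm|\le C_1\theta^2V_l$ for every $l$. We now show that it is negligible for nearly all $l$.

Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Call $l=(m,k)$ *exceptional* if $\langle r\omega_l\rangle\le K^32^{-m}$ for some integer $1\le r\le K$, and *regular* otherwise. For given $m$ and $r$, at most $r(2K^3+1)$ values of $k$ qualify. So there are at most $N^{o(1)}$ exceptional indices. Regular indices have $2^m>2K^3$.

Set $F_{l,t}=0$ outside $1\le t\le N$, and let
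$$\Delta_l=\frac1N\sum_{t\in\mathbb Z}|F_{l,t+1}-e(\omega_l)F_{l,t}|^2.$$
Because $A_l(t,t)=0$, the difference inside this sum equals
$$\sum_s(\zeta_s+Y_s1_{\{s\le t\}})\{A_l(s,t+1)-e(\omega_l)A_l(s,t)\}.$$
The modulus of the expression in braces depends on $l$ only through $m$. By (8) and (12), its mean square over $s$ is at most $C(K^2N^{-2}+4^{-m})$. Use Cauchy–Schwarz for the at most $2n$ entries of $\zeta$, and (16) for $Y$. The maximum of $\Delta_l$ over level $m$ then has mean at most $CnK^24^{-m}$. Since $un/K\to0$, with high probability
$$\Delta_l\le K^34^{-m}\quad\text{and}\quad V_l\le2\qquad\text{for all }l.$$

Work on this event, take $l$ regular, and let $H=\lfloor2^m/K^2\rfloor$. Shifting the index of summation and using (23) and Cauchy–Schwarz, we get
$$\Big|\sum_t\Psi(F_{l,t})-\sum_t\frac1H\sum_{h=0}^{H-1}\Psi\big(e(h\omega_l)F_{l,t}\big)\Big|\le C\theta^2H\Delta_l^{1/2}\le C\theta^2K^{-1/2}.$$

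The Koksma and Erdős–Turán inequalities [20, ch. 2] state that a 1-periodic function $q$ with mean zero and total variation $V$ satisfies
$$\Big|\frac1H\sum_{h=0}^{H-1}q(h\omega)\Big|\le CV\Big(\frac1K+\sum_{r=1}^K\frac1{rH\langle r\omega\rangle}\Big).$$
Apply this to $q(x)=\Psi(e(x)F_{l,t})$, whose variation is at most $C\theta^2|F_{l,t}|^2/N$. Since $H\langle r\omega_l\rangle\ge K/2$, the double sum above is $O(\theta^2K^{-1}\log K)$.

Finally, telescoping gives $\max_t|F_{l,t}|^2\le2N(V_l\Delta_l)^{1/2}$. The times in $\mathcal L$ therefore contribute $O(n\theta^2K^{-3/2})$ to $\sum_t\Psi(F_{l,t})$. The same argument applies to $-F$, so
$$\max_{l\ \rm regular}|\Lambda_l^\pm|=o_P(1).\tag{25}$$

### D. The upper bound

For a deterministic index set $\mathcal I$, (24) and Markov's inequality show that with high probability
$$\pm\theta M_l\le\Gamma_l+\Lambda_l^\pm+\log|\mathcal I|+\sqrt u\qquad\text{for all }l\in\mathcal I.$$
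For the regular indices take $\theta=\sqrt{2u}$. Then (21) and (25) give $\max|M_l|\le\{1+o_P(1)\}\sqrt{2u}$.

For the exceptional indices $\log|\mathcal I|=o(u)$, and we obtain
$$\max|M_l|\le(\tfrac12+2C_1)\kappa\sqrt u+o_P(\sqrt u).$$
Choosing $\kappa=(\tfrac12+2C_1)^{-1}$ completes the proof of (4).

### E. The Gaussian lower bound

Let the $Z_t$ be standard normal. Then $\mu=0$ and $D^2/N\to1$, so by Lemma 2 it suffices to study $N^{-1}\sum_{s,t}Z_sZ_tA_l(s,t)$, without conditioning. Fix a small $\epsilon>0$, choose $m$ with $2^m\asymp N^{1-\epsilon}$, and put $L=N^{1-\epsilon/2}$. Then
$$\frac1{N^2}\sum_{s,t}\{P(s,t)-1\}^2|\widehat\psi_m(t-s)|^2\le\frac CK.$$
Indeed, pairs with $|s-t|\le L$ contribute $O(K^{-1}+K^2L^2/N^2)$ by (8). Pairs with $|s-t|_N>L$ contribute $O(2^m/L)$ by (11). The remaining pairs lie near the ends of the sample and contribute $O(L/N)$.

Two applications of (16) now show that replacing $P$ by 1 changes all scores at level $m$ by $O_P(uK^{-1/2})$. This replaces the MT estimate by the periodogram, whose ordinates at $0<f_j<1/2$ are independent standard exponentials.

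At least $c2^m$ wavelets at level $m$ have disjoint supports in $(0,1/2)$. Their periodogram scores are i.i.d. copies of a weighted sum $Q$ of centered exponentials, with variance one and weights $O(N^{-\epsilon/2})$. Hence $u^{-1}\log Ee^{x\sqrt uQ}\to x^2/2$ for every real $x$. The Gärtner–Ellis theorem [21] gives $\mathbb P(Q>x\sqrt u)=N^{-x^2/2+o(1)}$ for $x>0$. Taking $x^2/2=1-2\epsilon$, we find that one of these scores exceeds $x\sqrt u$ with high probability. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

We first transfer the bounds from the innovations to the observations. Norms of functions of frequency are taken over the grid $\{f_j\}$.

**Lemma 3.** *Assume (A1) and (A3), and let $x=(X-\bar X\mathbf 1)/D$. Then*
$$\|I_x/S-I_z\|=o_P(1),\qquad\|I_x/S-I_z\|_\infty=O_P(K^{-1/2}).$$

*Proof.* Extend $z_t=(Z_t-\bar Z)/D$ to all $t\in\mathbb Z$, keeping $\|z\|$ for its norm on $[1,N]$. Let $T_r$ be $\sqrt N$ times its norm on $[1-|r|,0]\cup[N+1,N+|r|]$.

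As $\nu_0\to\nu$ in total variation, $v$ is bounded away from zero. Together with $\mu^2\le3v$ and $N\bar y=O_P(n^{1/2})$, this gives $\sqrt N(1+|\bar Z|)/D=O_P(1)$. By (5), stationarity and dominated convergence,
$$\sum_r|\xi_r|T_r=O_P(1),\qquad\sum_r|\xi_r|\epsilon_{r,N}T_r=o_P(1),\tag{26}$$
whenever the constants $\epsilon_{r,N}\in[0,1]$ tend to zero for each $r$.

Let $x'_t=\sum_r\xi_rz_{t-r}$, so that $x=x'-\bar x'\mathbf 1$. The $k$th coordinate of $\mathbf J_{x'}(f)-\Xi(f)\mathbf J_z(f)$ is
$$(N/K)^{1/2}\sum_r\xi_re(-fr)\sum_{t\in\mathbb Z}(h_{k,t+r}-h_{k,t})z_te(-ft).$$
We have $|h_{k,t+r}-h_{k,t}|\le CN^{-1/2}\epsilon_{r,N}$, with $\epsilon_{r,N}=\min(1,|r|K/N)$. By Parseval's identity, the terms with $1\le t\le N$ have total Euclidean norm at most
$$C\sqrt N\,\|z\|\sum_r|\xi_r|\epsilon_{r,N}=O_P\{\sqrt N(K/N)^\eta\}=o_P(K^{-1/2}).$$
The other terms have Euclidean norm at most $C\sum_r|\xi_r|\epsilon_{r,N}T_r=o_P(1)$. By Bessel's inequality, their norm at any one frequency is at most $K^{-1/2}\sum_r|\xi_r|T_r$.

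For the mean, let $T_r'$ be the norm of $z$ on $[1,N]\setminus[1-r,N-r]$. Since $\sum_{t=1}^Nz_t=0$,
$$N|\bar x'|\le\sum_r|\xi_r|\min(|r|,N)^{1/2}(N^{-1/2}T_r+T_r').$$
Exchangeability gives $E(T_r'/\|z\|)^2\le\min(1,|r|/N)$, with $0/0=0$. Thus $N\bar x'=o_P(1)$, by (26) and dominated convergence. By (9), mean correction contributes $o_P(1)$ in Euclidean norm and $o_P(K^{-1/2})$ uniformly.

We have proved the two stated bounds for $(I_x/S)^{1/2}-I_z^{1/2}$. They pass to the squares because $\|I_z\|_\infty=O_P(1)$. ∎

Lemmas 2 and 3 give, uniformly in $l$,
$$\|R-1\|_\infty=O_P(u^{-5/2}),\qquad W_l=\{1+o_P(1)\}\{M_l+o_P(1)\}.\tag{27}$$
Appendix B now shows that $\max_l|W_l|\le\lambda$ with high probability.

Choose the intercept $\beta_0^0$ so that $\Phi\beta^0=\log(\widehat cS)$, and write $\delta=\Phi(\beta-\beta^0)$. Let $\mathcal T$ soft-threshold every coordinate except the intercept at $\lambda$. The optimality condition for (2) is $\beta=\mathcal T\{\beta+\Phi^T(Re^{-\delta}-1)\}$, with products taken coordinatewise. Equivalently,
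$$\delta=\Phi\{\mathcal T(\beta^0+\Phi^Tw)-\beta^0\},\qquad w=R-1+\rho,\quad\rho=R(e^{-\delta}-1)+\delta.\tag{28}$$

On the cube $\|\delta\|_\infty\le u^{-5/4}$, (27) gives $|\rho_j|\le O_P(u^{-5/4})|\delta_j|$ and $\|w\|_\infty=O_P(u^{-5/2})$, uniformly. By (A3), $\log S$ is Hölder continuous of order $1/2$, so $|\beta_l^0|\le CN^{1/2}2^{-m}$.

Thresholding changes the $l$th coordinate in (28) by at most $\min(\lambda,|\beta_l^0|)+\|\phi_l\|_1\|w\|_\infty$. Each frequency lies in the support of $O(1)$ wavelets per level. The right side of the first equation in (28) therefore has supremum norm at most
$$Cu\|w\|_\infty+C\sum_m\min\{\lambda(2^m/N)^{1/2},2^{-m/2}\}=O_P(u^{-3/2}).$$
So with high probability this continuous map sends the cube into itself, and Brouwer's theorem gives a fixed point. As all $R_j>0$, the objective is strictly convex and the fixed point is its unique minimizer. This proves the uniform consistency claim.

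Put $d^*=\mathcal T(\beta^0+W)-\beta^0$. Its intercept is zero because $W_0=0$. Soft thresholding is nonexpansive, so
$$\|\widehat\beta-\beta^0-d^*\|\le\|\rho\|=o_P(1)\|\widehat\beta-\beta^0\|.$$
Hence $N\mathcal E(\lambda)=\{1+o_P(1)\}\|d^*\|^2$.

Let $b_l=\min(|\beta_l^0|,\lambda)$. If $|W_l|\le\lambda$, then $|d_l^*|=\min\{|\beta_l^0|,\lambda-\operatorname{sign}(\beta_l^0)W_l\}$, and therefore
$$\big||d_l^*|-b_l\big|\le b_l|W_l|/\lambda.$$
By (27) and $EM_l^2\le C$, we have $\sum_{l\ne0}b_l^2W_l^2=O_P(\sum_{l\ne0}b_l^2)$. Since $\lambda\to\infty$, (6) follows. ∎

## Appendix D. Proof of Theorem 3

Assumption (A3) holds, and $\mu=0$ by symmetry. Lemmas 2 and 3 give $\|R-1\|_\infty=o_P(1)$ and, uniformly in $\tau$,
$$W_\tau=\{1+o_P(1)\}\Big\{\frac{\sqrt{2N}}{\|Z\|^2}\sum_{t=1}^NP(t,t+\tau)Z_tZ_{t+\tau}+o_P(1)\Big\},\tag{29}$$
with indices modulo $N$. Given the magnitudes $|Z_t|$, the summands are orthogonal. Exchangeability gives $E(Z_1^2Z_2^2/\|Z\|^4)\le1/\{N(N-1)\}$. Hence $W_1=O_P(1)$.

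*One score is large.* Some $P_t$ is at least one. By (8), there is a window of $\lfloor N/K^2\rfloor=N^{1-o(1)}$ consecutive times on which $P(s,t)\ge1/2$. Let $s<t$ locate the two largest magnitudes in this window, and take $\tau=t-s$. For small fixed $\epsilon'>0$, with high probability
$$|Z_sZ_t|\ge N^{2/\alpha-\epsilon'},\quad|Z_s|+|Z_t|\le N^{1/\alpha+\epsilon'},\quad\|Z\|^2\le N^{2/\min(\alpha,2)+\epsilon'}.$$

Given $s,t,Z_s,Z_t$, the other innovations are independent and symmetric, with magnitudes stochastically at most $|Z_1|$. The two other summands in (29) that involve $Z_s$ or $Z_t$ are thus $O_P(N^{1/\alpha+\epsilon'})$. For $0<q<\min(\alpha,2)$, conditional orthogonality and subadditivity of $x^{q/2}$ bound the $q$th absolute moment of the remaining sum by $CN$.

Because $\alpha<4$, we may choose $q$ and $\epsilon'$ so that both contributions are $o_P(N^{2/\alpha-\epsilon'})$. Therefore, with high probability,
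$$\max_\tau|W_\tau|\ge cN^{2/\max(\alpha,2)-1/2-2\epsilon'}.\tag{30}$$

*A large score forces a large error.* Work on the event that $1/2\le R_j\le2$ for all $j$, and take any $\lambda\ge0$. Define $\delta=\Phi(\widehat\beta-\beta^0)$ as in Appendix C, and put
$$d^2=N\mathcal E(\lambda),\qquad U_\tau=\sum_j\phi_\tau(f_j)R_je^{-\delta_j}.$$
The optimality conditions are $\sum_jR_je^{-\delta_j}=N$ and $U_\tau\in\lambda\,\partial|\widehat\beta_\tau|$.

If $\widehat\beta_1=0$, then $d^2\ge(\beta_1^0)^2=N/2$, which is more than (7) requires. Otherwise $\lambda=|U_1|\le\sqrt{2N}$. Since $\widehat\beta_\tau U_\tau\ge0$, and $\beta^0_\tau=0$ for $\tau\ge2$,
$$\sum_jR_j\delta_j(1-e^{-\delta_j})=\sum_{\tau\ge1}(\widehat\beta_\tau-\beta_\tau^0)(W_\tau-U_\tau)\le d(\|W\|+\lambda)\le C\sqrt Nd.$$
Jensen's inequality gives $\sum_jR_j\delta_j\ge0$. As $\|\delta-\bar\delta\mathbf 1\|=d$, it follows that $N\bar\delta\ge-2\sqrt Nd$, and so $\sum_j(-\delta_j)_+\le3\sqrt Nd$.

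Now use $(e^{-x}-1)_+\le2(-x)_++x(1-e^{-x})$ to obtain
$$\sum_jR_j|e^{-\delta_j}-1|=2\sum_jR_j(e^{-\delta_j}-1)_+\le C\sqrt Nd.$$
Thus $|U_\tau-W_\tau|\le Cd$ for every $\tau$, and
$$\max_\tau|W_\tau|\le\lambda+Cd\le|W_1|+2Cd.$$
Neither the event nor the constant depends on $\lambda$. Combining this with (30) and $W_1=O_P(1)$ proves (7). ∎
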